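\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=25.4mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Lower bounds for Chatterjee's rank correlation\\ under elliptical dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
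Fuchs \cite{Fuchs2026} showed that Chatterjee's rank correlation $\xi$ of a bivariate Student-$t$ copula always exceeds that of the Gaussian copula with the same correlation parameter. We determine how far this lower bound extends to elliptical copulas with an arbitrary radial law, $p$ predictors, and multiple correlation $\rho\in(0,1)$. The bound fails for every such $p$ and $\rho$, already for mixtures of two centered normal laws with proportional covariance matrices. A common random scale can therefore reduce functional dependence. We then bound the size of this effect over all radial laws with continuous margins. For $p=1$, the supremum of the shortfall from the Gaussian value equals $\rho^4(1-\rho^2)^{3/2}$ up to absolute constant factors, and it is no larger for $p>1$. For fixed $\rho$ and $p\to\infty$, it equals $(\kappa(\rho)+o(1))/p^2$, where
\[
\kappa(\rho)=\frac{3\rho^4(1-\rho^2)^{5/2}}{2\pi(1+\rho^2)(3+\rho^2)^{7/2}}.
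\]
No moment or smoothness assumptions are imposed.
\end{abstract}

\section{Introduction}

An elliptical copula is specified by a correlation matrix and a radial law. The most familiar examples come from multiplying a Gaussian vector by an independent random scale. They include the Student-$t$ copulas and the copulas of Tukey's contaminated normal distributions \cite{Tukey}. Kendall's tau ignores the radial law \cite{LMS}, whereas Chatterjee's rank correlation \cite{DSS,Chatterjee,AC} does not. For a response $Y$ with continuous distribution function $F$ and a predictor $\X$ in $\R^p$, the latter is
\begin{equation}\label{eq:xi}
\xi(Y,\X)=6\int_\R\Var\bigl(\PP(Y\le y\mid\X)\bigr)\dd F(y).
\end{equation}
For a Gaussian vector with multiple correlation $\rho$, it equals
\[
\xi_G(\rho)=\frac3\pi\arcsin\frac{1+\rho^2}{2}-\frac12
=1-\frac6\pi\arcsin\frac{\sqrt{1-\rho^2}}{2};
\]
see \cite[Example~4]{Fuchs2024} and \cite[Proposition~2.7]{AFdirect}.

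Fuchs \cite{Fuchs2026} computed $\xi$ for the bivariate Student-$t$ family and proved that it decreases strictly to $\xi_G(\rho)$ as the degrees of freedom grow. His interpretation is that the common scale contributes dependence of its own. Since this explanation applies to any scale distribution, one may expect that
\begin{equation}\label{eq:guess}
\xi(Y,\X)\ge\xi_G(\rho)
\end{equation}
for all Gaussian scale mixtures, or even for all elliptical laws. The inequality is trivially true at $\rho=0$, and its analogue for mutual information holds; see Remark~\ref{rem:t}.

Little seems to be known about \eqref{eq:guess} outside the Student-$t$ family. Ansari and Fuchs give conditions for continuity of $\xi$ in the radial law \cite{AFcont}, and comparison results within the normal and Student-$t$ families \cite{AForder}. For arbitrary bivariate copulas, Orenday Lares and Rockel \cite{OR} prove $\xi\ge|\beta|^3/2$, where $\beta$ is Blomqvist's beta. In the elliptical case this reads $\xi\ge4(\arcsin\rho)^3/\pi^3$, a bound that has order $\rho^3$ at zero and tends to $1/2$ as $\rho\to1$. The bounds in \cite{AR,Siburg} that use Spearman's rho involve a quantity which itself varies with the radial law.

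We first show that \eqref{eq:guess} is false for every $p\ge1$ and every $0<\rho<1$. Contaminating a Gaussian law by a sufficiently small proportion of any dilated copy of itself lowers $\xi$ (Theorem~\ref{thm:cont}). The effect is of third order in the change of variance, so it cannot be seen in an expansion up to the variance of the scale.

Our main results are lower bounds that replace \eqref{eq:guess}. Every elliptical vector with continuous margins and positive definite scatter matrix satisfies
\[
\xi(Y,\X)\ge\xi_G(\rho)-K\rho^4(1-\rho^2)^{3/2}
\]
with an absolute constant $K$. For $p=1$, the correction term is optimal up to the value of $K$ (Theorem~\ref{thm:biv}). The proof rests on a quantitative form of Maxwell's theorem that a spherical vector with independent coordinates is Gaussian. For fixed $\rho$ and a growing number of predictors, we also find the best constant: the infimum of $\xi$ over all radial laws is
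\[
\xi_G(\rho)-\kappa(\rho)\,p^{-2}+o(p^{-2})
\]
(Theorem~\ref{thm:high}). Thus the Gaussian bound is false in every finite dimension, but it is restored in the limit at the exact rate $p^{-2}$.

Section~\ref{sec:main} contains the counterexample and the bound valid in all dimensions. Section~\ref{sec:high} treats many predictors. The proofs are collected in Sections~\ref{sec:proof2} and~\ref{sec:proof3}.

\section{Chatterjee's rank correlation for elliptical copulas}\label{sec:main}

Let $(\X,Y)$ be elliptical with continuous margins and positive definite scatter matrix $\Sigma$. Its multiple correlation $\rho\in[0,1)$ is defined by $\rho^2=\Sigma_{Y\X}\Sigma_{\X\X}^{-1}\Sigma_{\X Y}/\Sigma_{YY}$. For $p=1$, this is the absolute value of the usual correlation parameter. The coefficient \eqref{eq:xi} depends only on the copula of $(\X,Y)$. It is also unchanged by invertible affine maps of $\X$. We may therefore assume that
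\begin{equation}\label{eq:model}
Y=\rho X_1+sZ,\qquad s=\sqrt{1-\rho^2},\qquad(\X,Z)\sim\mu\in\mathcal S_p,
\end{equation}
where $\mathcal S_p$ is the set of spherically symmetric laws on $\R^{p+1}$ with no atom at the origin. We write $\xi(\mu,\rho)$ for the resulting value of \eqref{eq:xi}, and define the \emph{shortfall}
\[
\delta_p(\rho)=\xi_G(\rho)-\inf_{\mu\in\mathcal S_p}\xi(\mu,\rho)\ge0.
\]
For $p\ge2$, deleting $X_p$ leaves a model of the form \eqref{eq:model} with the same $\rho$. By Jensen's inequality, this cannot increase $\xi$. Hence
\begin{equation}\label{eq:mono}
\delta_1(\rho)\ge\delta_2(\rho)\ge\cdots.
\end{equation}

\subsection{Contaminated normal distributions}

For $w>0$ and $\varepsilon\in[0,1]$, let
$\mu_{\varepsilon,w}=(1-\varepsilon)N(\mathbf0,\Id)+\varepsilon N(\mathbf0,w\,\Id)\in\mathcal S_p$.
With $t_1=1+w$ and $t_2=2+\rho^2(w-1)$, define
\begin{equation}\label{eq:psi}
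\psi(w)=\frac1\pi\left(\arccos\frac{1+\rho^2w}{\sqrt{t_1t_2}}
-\arcsin\frac{s}{\sqrt{2t_2}}+\arcsin\frac{s}{\sqrt{2t_1}}-2\arcsin\frac s2\right).
\end{equation}

\begin{theorem}[Failure of the Gaussian bound]\label{thm:cont}
For all $p\ge1$, $0<\rho<1$, and $w>0$,
\[
\lim_{\varepsilon\downarrow0}\frac{\xi(\mu_{\varepsilon,w},\rho)-\xi_G(\rho)}{\varepsilon}=-6\,\psi(w).
\]
The function $\psi$ is strictly increasing, and as $x\to0$,
\begin{equation}\label{eq:alpha}
\psi(1+x)=\alpha x^3+O(x^4),\qquad\alpha=\frac{\rho^2s^3}{8\pi(3+\rho^2)^{5/2}}.
\end{equation}
In particular, if $w>1$, then $\xi(\mu_{\varepsilon,w},\rho)<\xi_G(\rho)$ for all sufficiently small $\varepsilon>0$.
\end{theorem}

First variations of $\xi$ in general are described by its influence function; see Dette and Han \cite{DH} and the references there. The point of Theorem~\ref{thm:cont} is the sign of this particular variation. Choosing $w$ and $\varepsilon$ according to $p$ and $\rho$ gives a quantitative version.

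\begin{proposition}[Shortfall in every dimension]\label{prop:allp}
There is an absolute constant $c>0$ such that, for all $p\ge1$ and $0<\rho<1$, some contaminated normal law in $\mathcal S_p$ satisfies
\[
\xi(\mu_{\varepsilon,w},\rho)\le\xi_G(\rho)-c\,\rho^4(1-\rho^2)^{5/2}\,p^{-2}.
\]
\end{proposition}

\begin{remark}[Comparison with the Student-$t$ family]\label{rem:t}
Let $p=1$.
\begin{enumerate}
\item By \cite{Fuchs2026}, Kendall's tau and $\xi$ identify the parameters of a Student-$t$ copula. For the counterexamples in Theorem~\ref{thm:cont}, no Student-$t$ copula matches both values.
\item A constant scale is less variable than any other. Hence the monotonicity in the degrees of freedom proved in \cite{Fuchs2026} does not extend to monotonicity in the convex order of the mixing variance.
\item Mutual information $\mathrm{MI}$ behaves differently. In \eqref{eq:model}, $Y$ and $Z$ have the same law, and the map $(X_1,Z)\mapsto(X_1,Y)$ has Jacobian $s$. If the differential entropies are finite, then $\mathrm{MI}(X_1,Y)=\mathrm{MI}(X_1,Z)-\log s$. This is at least the Gaussian value $-\log s$.
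\end{enumerate}
\end{remark}

\subsection{A lower bound for all radial laws}

In the bivariate case, we determine the order of the shortfall on the whole range of $\rho$.

\begin{theorem}[Exact order in the bivariate case]\label{thm:biv}
There are absolute constants $c,K>0$ such that, for all $0\le\rho<1$,
\[
c\,\rho^4(1-\rho^2)^{3/2}\le\delta_1(\rho)\le K\rho^4(1-\rho^2)^{3/2}.
\]
The first inequality remains true if the infimum defining $\delta_1$ is restricted to contaminated normal laws.
\end{theorem}

Since $\xi_G(\rho)=\frac{\sqrt3}{\pi}\rho^2+O(\rho^4)$, the theorem and \eqref{eq:mono} have the following consequence.

\begin{corollary}[Universal lower bound]
For all $p\ge1$, $\mu\in\mathcal S_p$, and $0\le\rho<1$, we have
$\xi(\mu,\rho)\ge\xi_G(\rho)-K\rho^4(1-\rho^2)^{3/2}$.
In particular, $\inf_{\mu\in\mathcal S_p}\xi(\mu,\rho)=\frac{\sqrt3}{\pi}\rho^2+O(\rho^4)$ uniformly in $p$.
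\end{corollary}

\section{Many predictors}\label{sec:high}

The predictors $X_2,\dots,X_p$ do not appear in the formula for $Y$, but they carry information about the scale of $Z$. This raises $\xi$ and works against the effect in Theorem~\ref{thm:cont}. The next theorem gives the exact balance. It also shows that the order in Proposition~\ref{prop:allp} is correct as $p\to\infty$.

\begin{theorem}[Asymptotically sharp lower bound]\label{thm:high}
For each fixed $0<\rho<1$,
\[
\lim_{p\to\infty}p^2\,\delta_p(\rho)=\kappa(\rho)
=\frac{3\rho^4(1-\rho^2)^{5/2}}{2\pi(1+\rho^2)(3+\rho^2)^{7/2}}.
\]
\end{theorem}

The function $\kappa$ has its maximum, about $2\cdot10^{-4}$, near $\rho=0.6$. The proof also exhibits laws that approach the limit. With $d=p+1$, their densities with respect to $N(\mathbf0,\Id)$ are proportional to
\begin{equation}\label{eq:extremal}
\exp\left(\frac1{\sqrt d}\,G\Bigl(\frac{|\mathbf x|^2+z^2-d}{\sqrt d}\Bigr)\right),
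\end{equation}
where $G$ is a smooth truncation of the Hermite polynomial $\lambda(y^3-6y)/6$ and
\begin{equation}\label{eq:lambda}
\lambda=\frac{\rho^2(1-\rho^2)}{2(1+\rho^2)(3+\rho^2)}.
\end{equation}
These laws slightly increase the skewness of the squared radius.

\begin{remark}[Scope]
We do not determine $\delta_p(\rho)$ exactly for fixed $p$, and we do not evaluate the constants in Theorem~\ref{thm:biv}. The convergence in Theorem~\ref{thm:high} is not claimed to be uniform in $\rho$. For fixed $p\ge2$, our results give the exact order $\rho^4$ as $\rho\to0$. As $\rho\to1$, they only place $\delta_p(\rho)$ between multiples of $(1-\rho^2)^{5/2}$ and $(1-\rho^2)^{3/2}$.
\end{remark}

\section{Proofs of Section~\ref{sec:main}}\label{sec:proof2}

Since $\delta_p(0)=0$, we assume $0<\rho<1$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The variables $N,N_1,N_2,N_3$ are standard normal and independent of each other and of everything else. The letters $c$ and $K$ denote positive constants that may change from line to line. In this section they are absolute.

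Let $F(\cdot\mid\X)$ be the conditional distribution function of $Y$. Let $\tilde Y$ be an independent copy of $Y$, and set $T=(\tilde Y-\rho X_1)/s$, so that $\{Y\le\tilde Y\}=\{Z\le T\}$. By the law of total variance,
\[
I(\mu):=\frac{1-\xi(\mu,\rho)}6=\E\bigl[F(\tilde Y\mid\X)\bigl(1-F(\tilde Y\mid\X)\bigr)\bigr].
\]
The Gaussian value is $I_G=\pi^{-1}\arcsin(s/2)$. We view $I(\mu)$ as the smallest expected Brier score \cite{Brier} for forecasting the event $\{Y\le\tilde Y\}$ from $(\X,\tilde Y)$. A forecast that treats $Z$ as $N(0,u)$ has the loss
\[
\ell(x,z,y,u)=\Bigl(\ind_{\{\rho x+sz\le y\}}-\Phi\Bigl(\frac{y-\rho x}{s\sqrt u}\Bigr)\Bigr)^2.
\]
If $U>0$ is a measurable function of $\X$, then conditioning on $(\X,\tilde Y)$ gives
\begin{equation}\label{eq:brier}
I(\mu)=\E\,\ell(X_1,Z,\tilde Y,U)-\Delta,\qquad
\Delta=\E\bigl(F(\tilde Y\mid\X)-\Phi(T/\sqrt U)\bigr)^2.
\end{equation}
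By Sheppard's formula, two centered jointly normal variables with correlation $r$ have opposite signs with probability $\pi^{-1}\arccos r$. Together with the same conditioning, this yields
\begin{equation}\label{eq:b}
b(w,\tilde w,u):=\E\,\ell(\sqrt wN_1,\sqrt wN_2,\sqrt{\tilde w}N_3,u)=B(w,\tilde w)+D(w,\tilde w,u),
\end{equation}
where, with $T_0\sim N(0,(\tilde w+\rho^2w)/s^2)$,
\[
B(w,\tilde w)=\frac1\pi\arcsin\sqrt{\frac{s^2w}{2(w+\tilde w)}},\qquad
D(w,\tilde w,u)=\E\bigl(\Phi(T_0/\sqrt w)-\Phi(T_0/\sqrt u)\bigr)^2.
\]
Note that $B(w,w)=I_G$ and $D(w,\tilde w,w)=0$.

\begin{lemma}\label{lem:psi}
For $w>0$, we have $\psi(w)=b(w,1,1)+b(1,w,1)-2I_G$. Moreover,
\[
\psi'(w)=\frac{3\rho^2s^3(w-1)^2}{8\pi A^{5/2}}
\]
for some $A$ between $A_1=1+2w+\rho^2w^2$ and $A_2=3+\rho^2(2w-1)$.
\end{lemma}

\begin{proof}
Put $v=1+\rho^2w$ and let $T_0\sim N(0,v/s^2)$. Writing $\Phi(T_0)=\PP(N_i\le T_0\mid T_0)$ and expanding the square gives
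\[
b(w,1,1)=\PP\bigl(\ind_{\{\sqrt wN\le T_0\}}\ne\ind_{\{N_1\le T_0\}}\bigr)-\PP(N_1\le T_0<N_2).
\]
The relevant correlations are $v/\sqrt{t_1t_2}$ and $1-s^2/t_2$, so these are the first two terms of \eqref{eq:psi}. The third term is $b(1,w,1)=B(1,w)$.

Let $A_0=2t_1-s^2$. We have
\[
t_2=v+s^2,\qquad\rho^2t_1=v-s^2,\qquad t_1t_2-v^2=s^2A_1,\qquad2t_2-s^2=A_2.
\]
The derivative of the arccosine in \eqref{eq:psi} is therefore
\[
\frac{v}{s\sqrt{A_1}}\Bigl(\frac1{2t_1}+\frac{\rho^2}{2t_2}-\frac{\rho^2}v\Bigr)=\frac{s^3}{t_1t_2\sqrt{A_1}}.
\]
Differentiating the arcsines as well, we obtain
\[
\pi\psi'(w)=\frac{s}{2t_1t_2}\Bigl(2s^2A_1^{-1/2}+\rho^2t_1A_2^{-1/2}-t_2A_0^{-1/2}\Bigr).
\]
The bracket is a Jensen gap, because
\[
2s^2+\rho^2t_1=t_2,\qquad A_1-A_0=\rho^2t_1(w-1),\qquad A_2-A_0=-2s^2(w-1).
\]
Expand $x^{-1/2}$ at $A_0$ with a second-order Lagrange remainder. The constant and linear terms cancel. By the intermediate value theorem, the bracket equals
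\[
\tfrac38A^{-5/2}\bigl(2s^2\rho^4t_1^2+4\rho^2t_1s^4\bigr)(w-1)^2=\tfrac34A^{-5/2}\rho^2s^2t_1t_2(w-1)^2
\]
for some $A$ between $A_1$ and $A_2$.
\end{proof}

We have $\psi(1)=0$, and $A\le9$ for $w\le2$. Hence
\begin{equation}\label{eq:psilow}
\psi(1+x)\ge c\rho^2s^3x^3,\qquad0\le x\le1.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cont}}]
The statements about $\psi$ follow from Lemma~\ref{lem:psi}, since $A_1=A_2=3+\rho^2$ at $w=1$.

Let $\varphi_w$ be the density of $N(\mathbf0,w\,\Id)$ on $\R^p$. Put $f_\varepsilon=(1-\varepsilon)\varphi_1+\varepsilon\varphi_w$ and $q_\varepsilon=\varepsilon\varphi_w/f_\varepsilon$. Under $\mu_{\varepsilon,w}$,
\begin{equation}\label{eq:post}
\PP(Z\le t\mid\X)=\Phi(t)+q_\varepsilon(\X)\,G_w(t),\qquad G_w(t)=\Phi(t/\sqrt w)-\Phi(t).
\end{equation}
Apply \eqref{eq:brier} with $U=1$, and split the expected loss according to the mixture components of $(\X,Z)$ and $\tilde Y$. By \eqref{eq:b} and Lemma~\ref{lem:psi},
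\begin{equation}\label{eq:mix}
I(\mu_{\varepsilon,w})-I_G=\varepsilon(1-\varepsilon)\psi(w)+\varepsilon^2D(w,w,1)-\E\bigl[q_\varepsilon(\X)^2G_w(T)^2\bigr].
\end{equation}
The last expectation is at most $\E q_\varepsilon(\X)^2=\varepsilon\int q_\varepsilon\varphi_w$, which is $o(\varepsilon)$ by dominated convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:allp}}]
Take $w=1+x$ with $x=(2p)^{-1/2}$, and let $\varepsilon\le1/2$. Then
\[
\E q_\varepsilon(\X)^2\le2\varepsilon^2\int\frac{\varphi_w^2}{\varphi_1}=2\varepsilon^2(1-x^2)^{-p/2}\le2\sqrt2\,\varepsilon^2.
\]
Given $\X$, the density of $T$ is bounded by $s$. Also $|G_w(t)|\le x|t|\varphi(t/\sqrt2)$, so $\int G_w^2\le Kx^2$. Now \eqref{eq:psilow} and \eqref{eq:mix} give
\[
I(\mu_{\varepsilon,w})-I_G\ge c\varepsilon\rho^2s^3x^3-K\varepsilon^2sx^2.
\]
If $\varepsilon$ is a sufficiently small absolute multiple of $\rho^2s^2x$, the right-hand side is at least $c\rho^4s^5x^4$.
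\end{proof}

The main step toward Theorem~\ref{thm:biv} is the following bound for weak correlation. Its proof starts from Siburg's splitting of $\xi$ into a directional part and a volatility part \cite{Siburg}. We show that the volatility part controls the distance to normality strongly enough to compensate for any loss in the directional part, up to $O(\rho^4)$.

\begin{lemma}\label{lem:small}
For all $\mu\in\mathcal S_1$, we have $\xi(\mu,\rho)\ge\frac{\sqrt3}\pi\rho^2-K\rho^4$.
\end{lemma}

\begin{proof}
We may assume that $\xi(\mu,\rho)\le\rho^2$ and that $\rho\le\rho_0$ for a small absolute constant $\rho_0\le1/2$. All $O$-terms in this proof have absolute constants. Write $X=X_1$ and $R=(X^2+Z^2)^{1/2}$. Rescaling $\mu$ does not change $\xi$, so we arrange that
\begin{equation}\label{eq:norm}
\E e^{-X^2}=3^{-1/2},
\end{equation}
as for the standard normal law. For $y\ge0$, let
\[
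H(y)=\PP(|X|\le y),\quad\bar H=1-H,\quad S(y)=\PP(R>y),\quad
n(y)=\sqrt{\Var\PP\bigl(|Y|\le y\bigm||X|\bigr)}.
\]
Then $n^2\le\bar H\le S$, and \eqref{eq:norm} implies $H(2)\ge3^{-1/2}-e^{-4}>1/2$.

Split $F(y\mid x)-F(y)$ into its odd and even parts in $x$. Let $\varsigma$ and $\sigma$ be their respective norms in $L^2(\mathrm dF\otimes\mathrm dF)$. The even part is $\PP(Y\le y\mid|X|=|x|)-F(y)$, and $Y$ is symmetric given $|X|$. Therefore
\begin{equation}\label{eq:split}
\xi(\mu,\rho)=6(\varsigma^2+\sigma^2),\qquad\int_0^\infty n^2\dd H=4\sigma^2.
\end{equation}
In particular, $\sigma\le\rho$. Put $\eta=\sigma+\rho^2\le2\rho$ and $M=\rho^{-1/4}$, and let $x^*$ denote the projection of $x$ onto $[-M,M]$. The function $\Gamma(x,y)=\Cov(\ind_{\{|X|>x\}},\ind_{\{|Y|>y\}})$ is symmetric, because $(X,Y)$ is exchangeable. Conditioning on $|X|$ gives
\begin{equation}\label{eq:Gamma}
|\Gamma(x,y)|\le\bar H(x)^{1/2}\,n(y).
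\end{equation}

\emph{Step 1: tails.}
By \eqref{eq:split}, there is $y_0$ with $H(y_0)\in[1/4,1/2]$ and $n(y_0)\le4\sigma$. Necessarily $y_0<2$. Since $\PP(|Y|\le2\mid R)\le2/R$, inequality \eqref{eq:Gamma} yields, for $t>0$,
\[
\tfrac14\bar H(t)\le\PP(|X|>t,\,|Y|\le y_0)+4\sigma\bar H(t)^{1/2}
\le\frac{2S(t)}t+\tfrac18\bar H(t)+32\sigma^2.
\]
Also $\bar H(t)\ge\frac23S(2t)$. Thus $S(2t)\le24S(t)/t+384\sigma^2$. For $t\ge24\cdot2^{16}$, iteration gives $S(2^kt)\le2^{-16k}S(t)+768\sigma^2$. As $S$ is nonincreasing, it follows that
\begin{equation}\label{eq:tail}
S(x)\le K\Bigl(\frac{1+y}{1+x}\Bigr)^{16}S(y)+K\sigma^2,\qquad0\le y\le x.
\end{equation}
The case $y=0$ implies
\begin{equation}\label{eq:trunc}
S(M)\le K\eta^2,\qquad M^2S(M)\le K\eta,\qquad\E(X^*)^4\le K(1+M^4\sigma^2)\le K.
\end{equation}
For $x>y$, the density of $H$ satisfies
\[
H'(y)=\frac2\pi\E\bigl[(R^2-y^2)^{-1/2}\ind_{\{R>y\}}\bigr]\ge\frac{2(S(y)-S(x))}{\pi x}.
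\]
Take $x$ to be a large absolute multiple of $1+y$, so that \eqref{eq:tail} gives $S(x)\le S(y)/2+K\sigma^2$. We obtain $S(y)\le K(1+y)H'(y)+K\sigma^2$. Set $m=n\sqrt S$, and note that $n^2\le m$. By \eqref{eq:split} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mn}
\int_0^\infty m(y)e^{-y}\dd y\le K\sigma,\qquad\int_0^\infty n(y)e^{-y}\dd y\le K\sqrt\sigma.
\end{equation}

\emph{Step 2: approximate independence.}
Let $h$ be an even $C^1$ function with $|h(0)|\le L$ and $|h'(x)|\le L(1+|x|)$. We claim that
\begin{equation}\label{eq:indep}
\E\bigl[h(X^*)e^{-Z^2}\bigr]=3^{-1/2}\,\E h(X^*)+O(L\eta).
\end{equation}
Assume $L=1$. By Hoeffding's covariance identity,
\[
\bigl|\Cov(h(X^*),e^{-Y^2})\bigr|\le\int_0^M\!\!\int_0^\infty(1+x)\,2ye^{-y^2}\,|\Gamma(x,y)|\dd y\dd x.
\]
For $x\le y$, symmetry and \eqref{eq:Gamma} give $|\Gamma(x,y)|\le m(x)$. For $x>y$, \eqref{eq:Gamma} and \eqref{eq:tail} give
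\[
|\Gamma(x,y)|\le K\Bigl(\frac{1+y}{1+x}\Bigr)^8m(y)+K\sigma n(y).
\]
By \eqref{eq:mn}, the double integral is at most $K\sigma+KM^2\sigma^{3/2}\le K\sigma$. This proves \eqref{eq:indep} with $Y$ in place of $Z$.

Since $(-X,Z)$ has the law of $(X,Z)$, we may replace $e^{-Y^2}$ in the expectation by the average of $e^{-(sZ+\rho X)^2}$ and $e^{-(sZ-\rho X)^2}$. This average differs from $e^{-Z^2}$ by at most $K\min\{1,\rho^2(1+X^2)\}$. The resulting error is at most $K\rho^2\E(1+(X^*)^2)^2+KM^2S(M)$, which is $O(\eta)$ by \eqref{eq:trunc}. The claim follows.

\emph{Step 3: approximate normality.}
Let $j(x)=\sqrt{\pi/2}\;\E|\sqrt2x+N|$. This function is even, with $j(0)=1$, $j''(x)=2e^{-x^2}$, and $\E j(\sqrt wN)=\sqrt{1+2w}$. Consequently, the functions
\[
j(x)e^{-z^2}-1\qquad\text{and}\qquad(1+2x^2)e^{-z^2}-j(x)
\]
have mean zero under $N(\mathbf0,w\,\Id)$ for every $w>0$. By uniqueness of Laplace transforms, they have mean zero on every circle centered at the origin. Since $X^*=X$ on $\{R\le M\}$, their expectations at $(X^*,Z)$ are $O(M^2S(M))=O(\eta)$. Applying \eqref{eq:indep} to $j$ and then to $1+2x^2$ gives
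\begin{equation}\label{eq:moments}
\E j(X^*)=\sqrt3+O(\eta),\qquad\E(X^*)^2=1+O(\eta).
\end{equation}

Next, let $\Theta(v)=\E\cos(2\sqrt v\,X)$ for $v\ge0$. Since $e^{-z^2}=\E e^{i\sqrt2Nz}$, spherical symmetry gives $\E[\cos(2\sqrt vX)e^{-Z^2}]=\E\Theta(v+N^2/2)$. By \eqref{eq:indep} and \eqref{eq:trunc},
\[
\E\Theta(v+N^2/2)=3^{-1/2}\Theta(v)+O\bigl(\eta(1+\sqrt v)\bigr).
\]
Apply this twice. As $(N_1^2+N_2^2)/2$ is standard exponential,
\[
W(v):=\int_0^\infty\Theta(v+x)e^{-x}\dd x=\tfrac13\Theta(v)+O\bigl(\eta(1+\sqrt v)\bigr).
\]
Hence $W(0)=1/3+O(\eta)$ and $W'=W-\Theta=-2W+O(\eta(1+\sqrt v))$. Solving this equation yields $\Theta(v)=e^{-2v}+O(\eta(1+\sqrt v))$. Together with \eqref{eq:trunc}, we get
\[
\bigl|\E\cos(tX^*)-e^{-t^2/2}\bigr|\le K\min\{t^2,\ \eta(1+t),\ 1\},\qquad t\ge0.
\]
By Plancherel's theorem, splitting the integral at $1$ and $1/\eta$,
\begin{equation}\label{eq:L2}
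\int_{-M}^M(F-\Phi)^2\dd y\le\frac1\pi\int_0^\infty\frac{|\E\cos(tX^*)-e^{-t^2/2}|^2}{t^2}\dd t\le K\eta.
\end{equation}

\emph{Step 4: the directional part.}
For $v\in[0,1]$, define
\[
k(v)=\int_{1/2}^v\varphi(\Phi^{-1}(a))\dd a,\qquad\Lambda(v)=\int_v^1k(a)\dd a.
\]
Then $\int_0^1k=0$, $|\Lambda''|\le1$, and $k(\Phi(y))=\int_0^y\varphi^2=j'(y)/(4\pi)$. Gaussian integration by parts gives
\[
\E[Nk(\Phi(N))]=\int_0^1(k')^2=\E\varphi(N)^2=\frac1{2\sqrt3\,\pi}=:c_0.
\]
The function $g(x,y)=-\rho\,x^*k'(F(y))$ is odd in $x$. Therefore
\begin{equation}\label{eq:dual}
\varsigma^2\ge2\bigl\langle F(y\mid x)-F(y),g\bigr\rangle-\|g\|^2
=2\rho\,\E[X^*k(F(Y))]-c_0\rho^2\,\E(X^*)^2.
\end{equation}
Since $\E[X\mid Y,R]=\rho Y$, and no truncation occurs on $\{R\le M\}$,
\[
\E[X^*k(F(Y))]=\rho\,\E[Y^*k(F(Y))]+O(M\eta^2).
\]
Using $Y^*+M=\int_{-M}^M\ind_{\{Y>y\}}\dd y$, Taylor's formula, and \eqref{eq:L2}, we find
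\begin{align*}
\E[Y^*k(F(Y))]&=\int_{-M}^M\Lambda(F)\dd y
=\int_{-M}^M\Lambda(\Phi)\dd y-\frac1{4\pi}\int_{-M}^Mj'\,(F-\Phi)\dd y+O(\eta)\\
&=\E[N^*k(\Phi(N))]+\frac{\E j(X^*)-\E j(N^*)}{4\pi}+O(\eta)=c_0+O(\eta).
\end{align*}
The last equality uses \eqref{eq:moments} and the fact that replacing $N^*$ by $N$ costs $O(M^{-8})=O(\rho^2)$. Thus \eqref{eq:dual} gives $\varsigma^2\ge c_0\rho^2-K\rho^2\eta-K\rho^{3/4}\eta^2$. If $\rho_0$ is small enough, we conclude that
\[
\varsigma^2+\sigma^2\ge c_0\rho^2+\tfrac12\sigma^2-K\rho^2\sigma-K\rho^4\ge c_0\rho^2-K\rho^4.
\]
Since $6c_0=\sqrt3/\pi$, the lemma follows from \eqref{eq:split}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:biv}}]
Let $C$ be the copula of $(X_1,Y)$, which is symmetric. Kendall's tau equals $\tau=1-4\int\partial_1C\,\partial_2C$ for every copula \cite[Section~5.1]{Nelsen}. It equals $\frac2\pi\arcsin\rho$ for every elliptical law with continuous margins \cite{LMS}. Also $\int\partial_iC=1/2$ and $\xi=6\int(\partial_iC)^2-2$ for $i=1,2$. Expanding the square gives
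\begin{equation}\label{eq:kendall}
\xi(\mu,\rho)=\frac{3\tau-1}2+3\mathcal E(\mu)=1-\frac3\pi\arcsin s+3\mathcal E(\mu),\qquad
\mathcal E(\mu)=\int_{(0,1)^2}(\partial_1C+\partial_2C-1)^2.
\end{equation}
Since $\mathcal E\ge0$, we obtain $\delta_1(\rho)\le\frac3\pi(\arcsin s-2\arcsin\frac s2)\le Ks^3$. Lemma~\ref{lem:small} gives $\delta_1(\rho)\le K\rho^4$. As $\max\{\rho^2,s^2\}\ge1/2$, these two estimates prove the upper bound.

For the lower bound, fix $w=10/9$ and let $\varepsilon\in[0,1/2]$. Put $a_1=(y-\rho x)/s$ and $a_2=(x-\rho y)/s$. By \eqref{eq:post},
$\mathcal E(\mu_{\varepsilon,w})=\iint P_\varepsilon^2\,f_\varepsilon(x)f_\varepsilon(y)\dd x\dd y$, where
\[
P_\varepsilon=\bigl[\Phi(a_1)-\Phi(-a_2)\bigr]+q_\varepsilon(y)\bigl[G_w(a_1)-G_w(-a_2)\bigr]
+\bigl[q_\varepsilon(x)-q_\varepsilon(y)\bigr]G_w(a_1).
\]
With $L=\max\{|x|,|y|\}$, we have
\[
|a_1+a_2|\le2sL,\qquad|x-y|\le s(|a_1|+L),\qquad\varphi(t)+|G_w(t)|+|G_w'(t)|\le Ke^{-|t|}.
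\]
Moreover, $q_\varepsilon=\varepsilon r/(1-\varepsilon+\varepsilon r)$ with $r(x)=w^{-1/2}e^{x^2/20}$. For $i=0,1,2$, differentiation gives
\[
|\partial_\varepsilon^iq_\varepsilon(x)|+|\partial_x\partial_\varepsilon^iq_\varepsilon(x)|\le K(1+|x|)(1+r(x))^2\le Ke^{x^2/8}.
\]
Applying the mean value theorem to each bracket, we obtain
$|\partial_\varepsilon^iP_\varepsilon|\le Ks\,e^{-|a_1|/2}e^{L^2/7}$.
Also $|\partial_\varepsilon^i(f_\varepsilon(x)f_\varepsilon(y))|\le Ke^{-9L^2/20}$. We may therefore differentiate twice under the integral, and
\[
|\partial_\varepsilon^2\mathcal E(\mu_{\varepsilon,w})|\le Ks^2\iint e^{-|a_1|}e^{-x^2/7}\dd y\dd x\le Ks^3.
\]
Now Taylor's formula, \eqref{eq:kendall}, Theorem~\ref{thm:cont}, and \eqref{eq:psilow} yield
\[
\xi(\mu_{\varepsilon,w},\rho)\le\xi_G(\rho)-c\varepsilon\rho^2s^3+K\varepsilon^2s^3.
\]
Taking $\varepsilon$ to be a small absolute multiple of $\rho^2$ completes the proof.
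\end{proof}

\section{Proofs of Section~\ref{sec:high}}\label{sec:proof3}

Fix $0<\rho<1$, and let $d=p+1$ be large. Constants may now depend on $\rho$. We first show that any law with $\xi\le\xi_G$ has a concentrated radius. We then construct forecasts for which the expected loss in \eqref{eq:brier} can be evaluated to order $d^{-2}$.

Define
\[
V=\frac{|\X|^2+Z^2}d,\qquad\hat V=\frac{X_2^2+\dots+X_p^2}{d-2},\qquad\bar V=\min\{V-1,1\}.
\]
Then $(X_1,Z)=\sqrt V\,\omega$ and $\hat V/V=(d-|\omega|^2)/(d-2)$, where $\omega\in\R^2$ is independent of $V$ and has density
\[
g_d(\omega)=\frac{d-2}{2\pi d}\Bigl(1-\frac{|\omega|^2}d\Bigr)_+^{(d-4)/2}.
\]
Let $g$ be the standard normal density on $\R^2$. Expand the logarithm of $g_d$ on $\{|\omega|^2\le d^{1/4}\}$, and use $g_d\le e^{-|\omega|^2/4}$ elsewhere. This gives polynomials $P_1,P_2$ such that, for every $k$,
\begin{equation}\label{eq:sphere}
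\int(1+|\omega|)^k\,\bigl|g_d-g\,(1+P_1/d+P_2/d^2)\bigr|\dd\omega=O(d^{-3}).
\end{equation}
The consequence $\|g_d-g\|_1=O(1/d)$ is the classical estimate of Diaconis and Freedman \cite{DF}. We also use the elementary bounds
\begin{equation}\label{eq:lip}
|\ell(x,z,y,u)-\ell(x,z,y,u')|\le1\wedge|\log(u/u')|,\qquad
\E\bigl[1\wedge|\log(\hat V/V)|\bigm|V\bigr]\le K/d.
\end{equation}
Let $\tv(\mu)$ be the $L^1$ distance between $g$ and the density of $(X_1,Z)$ under $\mu$.

\begin{lemma}\label{lem:tv}
For every $\mu\in\mathcal S_p$,
\[
\tv(\mu)\le K\bigl(|\E\bar V|+|\E\bar V^2-2/d|+\E|\bar V|^3+d^{-3/2}\bigr).
\]
\end{lemma}

\begin{proof}
Given $V$, the density of $(X_1,Z)$ is $V^{-1}g_d(\cdot/\sqrt V)$. For $|V-1|\le1/2$, \eqref{eq:sphere} and Taylor's formula show that it equals
\[
g+\bar Vg^{(1)}+\bar V^2g^{(2)}+d^{-1}g^{(3)}
\]
with fixed integrable functions $g^{(i)}$, up to an $L^1$ error of order $|\bar V|^3+|\bar V|/d+d^{-2}=O(|\bar V|^3+d^{-3/2})$. For $|V-1|>1/2$, the same estimate is trivial. Integrate it under $\mu$ and under $N(\mathbf0,\Id)$, and subtract. Under the latter law, $\E\bar V$, $\E\bar V^2-2/d$, and $\E|\bar V|^3$ are all $O(d^{-3/2})$.
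\end{proof}

\begin{lemma}\label{lem:loc}
If $I(\mu)\ge I_G$, then $\mu$ can be rescaled so that $\E\bar V=0$ and $\E\bar V^2\le K/d$.
\end{lemma}

\begin{proof}
The second derivative of $\arcsin\sqrt x$ is $-(1-2x)/(4(x-x^2)^{3/2})$, which is at most $-c$ on $(0,s^2/2)$. Hence, for all $v,\tilde v>0$,
\begin{equation}\label{eq:concave}
B(v,\tilde v)+B(\tilde v,v)-2I_G\le-c\Bigl(\frac{v-\tilde v}{v+\tilde v}\Bigr)^2\le-\frac c{16}(v\wedge2-\tilde v\wedge2)^2.
\end{equation}
Use \eqref{eq:brier} with $U=\hat V$, and write $\tilde Y=\tilde V^{1/2}\tilde\omega_1$ for an independent copy $(\tilde V,\tilde\omega)$ of $(V,\omega)$. By \eqref{eq:lip} and \eqref{eq:sphere}, we may replace $\hat V$ by $V$, and then $\omega,\tilde\omega$ by standard normal vectors, at a cost of $O(1/d)$. Thus
\[
I_G\le I(\mu)\le\E B(V,\tilde V)+K/d\le I_G-c\Var(\bar V)+K/d.
\]
This holds at every scale. As $a\mapsto\E(aV\wedge2)$ is continuous with limits $0$ and $2$, the scale can be chosen so that $\E\bar V=0$.
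\end{proof}

We now construct the forecasts. By \eqref{eq:b} and Lemma~\ref{lem:psi},
\[
\mathcal H(w,u):=b(w,1,u)+B(1,w)-2I_G=\psi(w)+D(w,1,u)-D(w,1,1).
\]
The quotient $D(w,1,u)/(w-u)^2$ extends smoothly to $w=u$. With $T_0\sim N(0,(1+\rho^2)/s^2)$, its value at $(1,1)$ is
\[
J=\tfrac14\E\bigl[T_0^2\varphi(T_0)^2\bigr]=\frac{s(1+\rho^2)}{8\pi(3+\rho^2)^{3/2}}.
\]
By \eqref{eq:alpha}, there are thus constants $\alpha',\alpha''$ such that, near $(x,h)=(0,0)$,
\begin{equation}\label{eq:H}
\mathcal H(1+x,1+h)=\alpha x^3-2Jxh+\alpha'x^4+\alpha''x^2h+Jh^2+O(|x|^5+|h|^{5/2}).
\end{equation}
The number $\lambda$ in \eqref{eq:lambda} satisfies
\[
\lambda=\frac\alpha{2J},\qquad8J\lambda^2=\frac{\kappa(\rho)}6=:\kappa_0.
\]

Given parameters $\varepsilon>0$ and $\theta\in\R$, define $a_3$ and $a_1$ by
\begin{equation}\label{eq:a}
2Ja_3=\alpha'+\alpha''\lambda+J\lambda^2+\varepsilon,\qquad
2Ja_1=8J\lambda^2-8J\lambda-12Ja_3+\theta.
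\end{equation}
Then \eqref{eq:H} gives $\mathcal H(1+x,1+\lambda x^2+a_3x^3)=-\varepsilon x^4+O(|x|^5)$. Choose $x_0\in(0,1/8]$ such that, for $|x|\le2x_0$, this expression is at most $-\varepsilon x^4/2$ and $|\lambda x^2+a_3x^3|\le1/4$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-x_0,x_0]$, and zero outside $[-2x_0,2x_0]$. For $x>-1$, set
\[
u_d(1+x)=1+\chi(x)\Bigl[\lambda\Bigl(x^2-\frac2d\Bigr)+a_3x^3+\frac{a_1x}d\Bigr]+(1-\chi(x))\,x,
\qquad U=u_d(\hat V).
\]
For large $d$, the function $u_d$ is positive. We write $u_\infty$ for its limit as $d\to\infty$. Primed constants $c',K'$ may depend on $(\varepsilon,\theta)$, while $c,K$ do not.

Let $L_0(y)=\E\,\ell(N_1,N_2,y,1)$, and define
\[
\Psi_d(x)=\E\bigl[\ell(X_1,Z,N,U)+L_0(Z)\bigm|V=1+x\bigr]-2I_G.
\]
This is an average over a sphere, so it does not depend on $\mu$.

\begin{lemma}\label{lem:lin}
For large $d$ and every $\mu\in\mathcal S_p$, with $\Delta\ge0$ as in \eqref{eq:brier},
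\[
\bigl|I(\mu)-I_G+\Delta-\E\Psi_d(V-1)\bigr|
\le\tv(\mu)\Bigl[\tv(\mu)+K\bigl(\E\bar V^2+d^{-1}\bigr)+K'\bigl(\E|\bar V|^3+d^{-3/2}\bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
Let $L(y)=\E\,\ell(X_1,Z,y,U)$. By \eqref{eq:brier}, $I(\mu)+\Delta=\int L\dd F$. Also $\int L_0\dd\Phi=I_G$ and $\E\Psi_d(V-1)=\int L\dd\Phi+\int L_0\dd F-2I_G$. The expression to be bounded is therefore $|\int(L-L_0)\dd(F-\Phi)|$, which is at most $\tv(\mu)\sup|L-L_0|$. By \eqref{eq:lip},
\[
\sup|L-L_0|\le\tv(\mu)+\E[1\wedge|\log U|].
\]
With $\hat x=\min\{\hat V-1,1\}$, the definition of $u_d$ gives
\[
1\wedge|\log U|\le2\lambda(\hat x^2+2/d)+K'(|\hat x|^3+d^{-3/2}).
\]
Finally, $|\hat x-\bar V|\le2|\hat V/V-1|$, and the latter has $L^3$ norm at most $K/d$.
\end{proof}

\begin{lemma}\label{lem:Q}
As $d\to\infty$, locally uniformly in $y\in\R$,
\[
d^2\Psi_d(y/\sqrt d)\to Q(y):=\kappa_0-\theta(y^2-2)-\varepsilon(y^4-12y^2+12).
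\]
Moreover, for large $d$ and all $x>-1$, with $\bar x=x\wedge1$,
\begin{equation}\label{eq:global}
-K'(1+d^2\bar x^4)\le d^2\Psi_d(x)\le K'-c'd^2\bar x^4.
\end{equation}
\end{lemma}

\begin{proof}
In this proof, $O$-terms may depend on $(\varepsilon,\theta)$. The function $\log u_d(v)$ is Lipschitz in $\log v$, uniformly in $d$, and differs from $\log u_\infty(v)$ by $O(1/d)$. By \eqref{eq:sphere} and \eqref{eq:lip}, uniformly in $x>-1$,
\begin{equation}\label{eq:first}
\Psi_d(x)=\Psi_\infty(x)+O(1/d),\qquad\Psi_\infty(x)=\mathcal H\bigl(1+x,u_\infty(1+x)\bigr).
\end{equation}
By the definition of $D$, the value $\mathcal H(w,u)$ decreases as $u$ moves toward $w$. The choice of $x_0$ therefore gives $\Psi_\infty(x)\le-\varepsilon x^4/2$ for $|x|\le2x_0$. For $|x|>2x_0$, we have $u_\infty(1+x)=1+x$, and \eqref{eq:concave} gives $\Psi_\infty(x)\le-c\bar x^2$. Altogether,
\begin{equation}\label{eq:Psiinf}
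-K'\bar x^4\le\Psi_\infty(x)\le-c'\bar x^4,\qquad
\Psi_\infty(x)=-\varepsilon x^4+O(|x|^5)\quad(x\to0).
\end{equation}

For $|x|\le1/2$, we refine \eqref{eq:first}. The function $(x_1,z,u)\mapsto\E\,\ell(x_1,z,N,u)+L_0(z)$ is smooth. Its derivatives grow at most polynomially in $(x_1,z)$, locally uniformly in $u>0$. The event $\{|\omega|^2>d/2\}$ has exponentially small probability, and outside it $\hat V$ stays in a compact subset of $(0,\infty)$. Taylor expansion in $1/d$ and \eqref{eq:sphere} thus give
$\Psi_d=\Psi_\infty+\Psi^{(1)}/d+\Psi^{(2)}/d^2+O(d^{-3})$
uniformly on $[-1/2,1/2]$, with smooth functions $\Psi^{(i)}$. Hence there are constants $k_0,\dots,k_3$ such that
\begin{equation}\label{eq:second}
\Psi_d(x)=\Psi_\infty(x)+\frac{k_0+k_1x+k_2x^2}d+\frac{k_3}{d^2}
+O\Bigl(\frac{|x|^3}d+\frac{|x|}{d^2}+\frac1{d^3}\Bigr),\qquad|x|\le\tfrac12.
\end{equation}

To identify these constants, we compute $d^2\E\Psi_d(V-1)$ in two ways under $N(\mathbf0,w\,\Id)$, where $w=1+t/\sqrt d$ and $t\in\R$ is fixed. Both $\sqrt d(V-1)$ and $\zeta_d=\sqrt d(\hat V-1)$ have mean $t$ and converge to $t+\sqrt2N$ with all moments. The probability that $|V-1|$ or $|\hat V-1|$ exceeds $x_0$ is exponentially small. On the one hand, \eqref{eq:Psiinf} and \eqref{eq:second} give
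\begin{equation}\label{eq:way1}
d^2\E\Psi_d(V-1)=k_0d+k_1t\sqrt d+\E Q_0(t+\sqrt2N)+o(1),\qquad Q_0(y)=k_3+k_2y^2-\varepsilon y^4.
\end{equation}
On the other hand, $\hat V$ is now independent of $(X_1,Z)$, so $\E\Psi_d(V-1)=\E\mathcal H(w,U)$. On $\{|\hat V-1|\le x_0\}$,
\[
d(U-1)=\lambda(\zeta_d^2-2)+d^{-1/2}(a_3\zeta_d^3+a_1\zeta_d).
\]
Since $\E\zeta_d^2=t^2+2w^2d/(d-2)=t^2+2+4t/\sqrt d+O(1/d)$, we get
\begin{align*}
d\,\E(U-1)&=\lambda t^2+d^{-1/2}\bigl(4\lambda t+a_3(t^3+6t)+a_1t+o(1)\bigr),\\
d^2\,\E(U-1)^2&=\lambda^2(t^4+8t^2+8)+o(1).
\end{align*}
Insert these into \eqref{eq:H}. The terms of order $\sqrt d$ cancel because $\alpha=2J\lambda$, and \eqref{eq:a} gives
\[
d^2\E\Psi_d(V-1)\to\kappa_0-\theta t^2-\varepsilon t^4=\E Q(t+\sqrt2N).
\]
Comparison with \eqref{eq:way1} shows that $k_0=k_1=0$. It also shows that $Q_0=Q$, since Gaussian convolution is injective on polynomials. The asserted convergence now follows from \eqref{eq:Psiinf} and \eqref{eq:second}.

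Finally, \eqref{eq:second} gives $d^2|\Psi_d(x)-\Psi_\infty(x)|\le K'(1+d\bar x^2)$ for $|x|\le1/2$, and \eqref{eq:first} gives the same bound for $|x|>1/2$. Together with \eqref{eq:Psiinf}, this proves \eqref{eq:global}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:high}}]
We must show that $d^2(\sup_{\mu\in\mathcal S_p}I(\mu)-I_G)\to\kappa_0$.

\emph{Upper bound.}
Choose $\mu_d\in\mathcal S_p$ such that $I(\mu_d)\ge I_G$ and $I(\mu_d)$ is within $d^{-3}$ of the supremum. Rescale it as in Lemma~\ref{lem:loc}. Since $|\bar V|\le1$, Lemma~\ref{lem:tv} gives $\tv(\mu_d)\le K/d$. By Lemma~\ref{lem:lin} and \eqref{eq:global}, with $(\varepsilon,\theta)=(1,0)$,
\[
0\le d^2(I(\mu_d)-I_G)\le K-c\,\E(\sqrt d\,\bar V)^4.
\]
So the fourth moments of $\sqrt d\,\bar V$ are bounded, and $\E|\bar V|^3=O(d^{-3/2})$.

Pass to a subsequence along which $d^2(I(\mu_d)-I_G)$ tends to its upper limit $\kappa_1$ and $\sqrt d\,\bar V$ converges in law to some $\zeta$. Then $\sqrt d(V-1)$ has the same limit, $\E\zeta^4<\infty$, and $d\,\E\bar V^2\to\E\zeta^2$. With $m=\E\zeta^2-2$, Lemma~\ref{lem:tv} gives $\limsup d\,\tv(\mu_d)\le K|m|$.

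Now let $\varepsilon>0$ and $\theta\in\R$ be arbitrary. By \eqref{eq:global}, the functions $d^2\Psi_d$ are bounded above uniformly in $d$. Lemma~\ref{lem:Q} and Fatou's lemma give $\limsup d^2\E\Psi_d(V-1)\le\E Q(\zeta)$. Hence, by Lemma~\ref{lem:lin},
\[
0\le\kappa_1\le\kappa_0-\theta m-\varepsilon\,\E(\zeta^4-12\zeta^2+12)+K|m|.
\]
Neither $K$ nor $\zeta$ depends on $(\varepsilon,\theta)$. As $\theta$ is arbitrary, we must have $m=0$. Letting $\varepsilon\downarrow0$ then gives $\kappa_1\le\kappa_0$.

\emph{Lower bound.}
Take $(\varepsilon,\theta)=(1,0)$, and now let $\zeta=\sqrt2N$. Given $\vartheta\in(0,1)$, choose $G\in C_c^\infty(\R)$ with
\[
\E\bigl(G'(\zeta)-\tfrac\lambda2(\zeta^2-2)\bigr)^2\le\vartheta^2.
\]
A sufficiently wide smooth truncation of $\lambda(y^3-6y)/6$ has this property. Let $\mu_d$ be the law defined by \eqref{eq:extremal}. Its density with respect to $N(\mathbf0,\Id)$ is
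\[
1+d^{-1/2}\bigl(G(\sqrt d(V-1))-\bar G_d\bigr)+O(1/d)
\]
uniformly, with bounded constants $\bar G_d$. Thus $\sqrt d(V-1)$ converges to $\zeta$ with all moments, and Lemma~\ref{lem:Q} gives
\[
d^2\E\Psi_d(V-1)\to\E Q(\zeta)=\kappa_0.
\]
Also $d\,\E\bar V\to\E[\zeta G(\zeta)]=2\E G'(\zeta)$. This limit is at most $2\vartheta$ in absolute value, since $\E(\zeta^2-2)=0$. Lemma~\ref{lem:tv} therefore gives $\limsup d\,\tv(\mu_d)\le K\vartheta$.

It remains to bound $\Delta$. Let $\zeta_\X=(|\X|^2-d)/\sqrt d$. The conditional density of $Z$ given $\X$ is proportional to $\varphi(z)\exp(d^{-1/2}G(\zeta_\X+z^2/\sqrt d))$. Hence it equals
\[
\varphi(z)\Bigl(1+\frac{G'(\zeta_\X)(z^2-1)}d+O\bigl(d^{-3/2}(1+z^4)\bigr)\Bigr).
\]
Uniformly in $t$, we therefore have
\begin{align*}
\PP(Z\le t\mid\X)&=\Phi(t)-t\varphi(t)\,G'(\zeta_\X)/d+O(d^{-3/2}),\\
\Phi(t/\sqrt U)&=\Phi(t)-t\varphi(t)\,(U-1)/2+O\bigl((U-1)^2\bigr).
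\end{align*}
The variable $\zeta_\X$ converges to $\zeta$ with all moments, and $\sqrt d(\hat V-1)-\zeta_\X$ tends to zero in every $L^k$, $k<\infty$. It follows that $d(U-1)-\lambda(\zeta_\X^2-2)$ and $d(U-1)^2$ tend to zero in $L^2$. Since $|t\varphi(t)|\le1$, we obtain $\limsup d^2\Delta\le\vartheta^2$. Lemma~\ref{lem:lin} now yields
\[
\liminf_{d\to\infty}d^2(I(\mu_d)-I_G)\ge\kappa_0-K\vartheta,
\]
where $K$ does not depend on $G$. Letting $\vartheta\downarrow0$ completes the proof.
\end{proof}

\end{document}
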